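# SHARP BOUNDS FOR THE LOSS OF FINITE-BASIS ADAPTIVE ESTIMATORS IN A MIXTURE WITH NORMAL AND UNKNOWN COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture with known varying concentrations is studied in which $K$ components are normal, with distinct means and a common variance, and one more component has an unknown density $h$. The dispersion of an adaptive estimator built from $L$ basis functions is compared with the lower bound for generalized estimating equations. Under a non-degeneracy condition on the concentrations, the exact order of the excess is found for the best basis and the worst $h$ in a Hölder ball of smoothness $s$. It equals $L^{-\min(s,3)}$ times an explicit power of $\ln L$. If $h$ is unrestricted, the excess is the same positive constant for every $L$ not smaller than the number of parameters.

2020 *Mathematics Subject Classification.* Primary 62G05, 62G20; Secondary 41A46, 62F35.

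*Key words and phrases.* Mixture with varying concentrations, generalized estimating equations, adaptive estimator, widths, saturation.

## 1. Introduction

Mixtures with varying concentrations describe surveys in which the group of a respondent is hidden, while the shares of the groups in the respondent's district are on record. A secret ballot is a standard instance. A normal law for the observed characteristic may be credible in the main groups, but rarely in the residual group. One then has to estimate the normal parameters in the presence of a component with an unknown density $h$.

Generalized estimating equations (GEE) for such mixtures were studied by Maiboroda, Sugakova, and Doronin [13]. For several parametric components, Doronin [4] found the smallest dispersion matrix of a GEE-estimator. The estimating functions attaining it depend on $h$. For this reason, the adaptive estimator of [5] fixes $L$ basis functions and estimates their best linear combination. Remark 3.1 of [5] suggests that a rich basis brings the dispersion close to the lower bound, and Example 3.7 of [5] supports this for one normal density $h$.

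The basis has to be chosen without knowing $h$. We determine how close to the lower bound the best choice is guaranteed to come. We treat normal components with distinct means and a common variance, one unknown component, and concentrations satisfying condition (A) below. This covers the example of [5].

Over a Hölder ball of smoothness $s$, the smallest worst-case excess of the trace of the dispersion matrix has the exact order

$$
r_s(L):=\begin{cases}
L^{-s}(\ln L)^{q-(s+1)/2}, & 0<s<3,\\
L^{-3}(\ln L)^{q+2}, & s=3,\\
L^{-3}(\ln L)^{q-3/2}, & s>3.
\end{cases}\tag{1}
$$

Here $q=1$ if the variance is known and $q=2$ if it is estimated. The excess is comparable to a squared approximation error, so one might expect the rate $L^{-2s}$. Instead, the exponent is halved and stops growing at $s=3$. Both effects come from zeros of $h$ in the tails of the normal components. The translates of a single analytic density already force the last line of (1). When $h$ is unrestricted, enlarging the basis does not improve the best worst-case excess at all.

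For a fixed distribution, it is well understood when a growing family of moment conditions attains an efficiency bound [1, 2, 3]. The projection argument in Lemma 3.1 is standard in that theory. We know of no earlier sharp rate that is uniform in the unknown component and optimized over all bases. Our benchmark is the GEE bound of [4]. Efficiency among all regular estimators is a different question; see [12] for the nonparametric mixture.

The upper bound uses ideas of Glaeser [9] and of Fefferman and Phong [7] on non-negative smooth functions. Related results on roots of such functions are given in [8, 15]. The lower bound adapts the trace argument of the theory of widths [14]. The result for unrestricted $h$ is connected with Huber's minimax theory [10].

Section 2 recalls the model. The rate (1) is proved in Section 3, and Section 4 deals with unrestricted densities.

## 2. A survey of previous results

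Let $M=K+1$ with $K\ge1$. The real observations $\xi_{j;N}$, $j=1,\dots,N$, are independent and have densities $\sum_{m=1}^M p^m_{j;N}f_m$, where the probability vectors $p_{j;N}$ are known. For $k\le K$, $f_k$ is the density of $\mathcal N(\mu_k,\sigma^2)$, and $\mu_1<\dots<\mu_K$. The density $f_M=h$ is unknown. We consider two cases:

- $\sigma$ is known, $\vartheta=(\mu_1,\dots,\mu_K)$, $d=K$, and $q=1$;
- $\sigma$ is unknown, $\vartheta=(\mu_1,\dots,\mu_K,\sigma)$, $d=K+1$, and $q=2$.

Put $\Gamma_N:=N^{-1}\sum_jp_{j;N}p_{j;N}^T$. The vector of minimax weights $a_{j;N}\in\mathbb R^K$ consists of the first $K$ coordinates of $\Gamma_N^{-1}p_{j;N}$. The following condition is assumed throughout.

**(A)** The matrices $\Gamma_N$ have a non-degenerate limit $\Gamma$. The limits
$$\alpha_{m,n}:=\lim_{N\to\infty}\frac1N\sum_{j=1}^Na_{j;N}a_{j;N}^T\,p^m_{j;N}p^n_{j;N},\qquad m,n=1,\dots,M,$$
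exist, and they are positive definite for $m\ne n$.

**Example 2.1.** Suppose the concentration vectors are drawn independently from a law with a density on the simplex. Then, almost surely, $\alpha_{m,n}=\mathsf E[a(p)a(p)^Tp^mp^n]$, where $a(p)$ consists of the first $K$ coordinates of $\Gamma^{-1}p$. These coordinates are linearly independent linear forms in $p$, so (A) holds. Example 2.4 of [5] is of this type, with $K=q=2$.

Put
$$\beta_m:=\sum_{n=1}^M\alpha_{m,n},\qquad R_h:=\sum_{m=1}^M\beta_mf_m,\qquad f:=\sum_{k=1}^Kf_k,\qquad \rho:=f+h.$$
For $g\colon\mathbb R\to\mathbb R^K$, write $F_mg:=\int gf_m$ and $\|g\|_\rho^2:=\int|g|^2\rho$. The limiting variance of $N^{-1/2}\sum_ja_{j;N}^Tg(\xi_{j;N})$ is

$$Z_h(g):=\int g^TR_hg-\sum_{m,n}(F_mg)^T\alpha_{m,n}F_ng.\tag{2}$$

The subtracted quadratic form is non-negative, being a limit of averages of squares. Rearranging (2) gives

$$Z_h(g)=\sum_m\int(g-F_mg)^T\beta_m(g-F_mg)f_m+\sum_{m<n}(F_mg-F_ng)^T\alpha_{m,n}(F_mg-F_ng).\tag{3}$$

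Let $v_i:=(\partial f_k/\partial\vartheta_i)_{k\le K}$ and $\Lambda g:=(\int g^Tv_i)_{i\le d}$. Neither $Z_h(g)$ nor $\Lambda g$ changes when a constant vector is added to $g$.

**Definition 2.2.** For a finite-dimensional space $U\subset L_2(\rho;\mathbb R^K)$, the symmetric matrix $D_U(h)$ is defined by

$$t^TD_U(h)\,t:=\min\{Z_h(g):g\in U,\ \Lambda g=t\},\qquad t\in\mathbb R^d.\tag{4}$$

We set $\operatorname{tr}D_U(h):=\infty$ if $\Lambda U\neq\mathbb R^d$. The matrix $D^*(h)$ is defined by (4) with $U=L_2(\rho;\mathbb R^K)$.

The matrix $D^*(h)$ is the lower bound for GEE-estimators studied in [4]. In [5], each coordinate $g^k$ ranges over the span of $L_k$ basis functions, so $U$ is a product space of dimension $L=\sum_kL_k$. Under the smoothness, moment, and rank conditions of [5, Theorems 3.5 and 3.9], the adaptive estimator is asymptotically normal. Its dispersion matrix solves (4) with the extra constraints $\int g^kf_k=0$; see [5, formula (18)]. These constraints can only increase the minimum, and centering the basis removes them without changing (4). We use the results of [4, 5] only to interpret the matrices $D_U$ and $D^*$.

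**Definition 2.3.** The *loss* of $U$ at $h$ is $\Delta_U(h):=\operatorname{tr}D_U(h)-\operatorname{tr}D^*(h)$. For a class $\mathcal H$ of densities, put
$$\Delta_L(\mathcal H):=\inf_{\dim U\le L}\ \sup_{h\in\mathcal H}\Delta_U(h).$$
The infimum is over all spaces contained in $L_2(f+h;\mathbb R^K)$ for every $h\in\mathcal H$. They need not be product spaces, and they may depend on $\vartheta$ and $\mathcal H$.

For $s>0$, let $\nu$ be the largest integer strictly less than $s$. The class $\mathcal H(s,A)$ consists of the probability densities on $\mathbb R$ such that
$$\|h\|_{(s)}:=\max_{j\le\nu}\sup_x|h^{(j)}(x)|+\sup_{x\ne y}\frac{|h^{(\nu)}(x)-h^{(\nu)}(y)|}{|x-y|^{s-\nu}}\le A.$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants. These may depend on the normal components, the matrices $\alpha_{m,n}$, and the class of densities, but not on $h$, $U$, or $L$. Coordinate vectors are denoted by $e_i$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

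## 3. A smooth unknown component

Put $X(x):=1+|x|$. We use repeatedly that $f(y)\asymp f(x)$ and $X(y)\asymp X(x)$ when $|y-x|\lesssim1/X(x)$. By (A), every $\beta_m$ is positive definite. Hence all eigenvalues of $R_h(x)$ are of order $\rho(x)$.

### 3.1. Reduction to an approximation problem

**Lemma 3.1.** *The following statements hold uniformly over all probability densities $h$.*

(i) $Z_h(g)\asymp\|g-F_1g\|_\rho^2\asymp\min_{b\in\mathbb R^K}\|g-b\|_\rho^2$.

(ii) *There are vectors $c_{ik}=c_{ik}(h)\in\mathbb R^K$ with $|c_{ik}|\lesssim1$ such that the functions*
$$\gamma_i:=R_h^{-1}w_i,\qquad w_i:=v_i+\sum_{k=1}^Kc_{ik}f_k,\qquad i=1,\dots,d,$$
*satisfy $Z_h(\gamma_i,g)=(\Lambda g)_i$ for all $g$. Here $Z_h(\cdot,\cdot)$ is the bilinear form of $Z_h$.*

(iii) *The eigenvalues of $D^*(h)$ are of order one. Put*
$$E_U(h):=\sum_{i=1}^d\ \inf_{g\in U+\mathbb R^K}\|\gamma_i-g\|_\rho^2 .$$
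*Then $\Delta_U(h)\gtrsim E_U(h)$. Moreover, $\Delta_U(h)\lesssim E_U(h)$ whenever $E_U(h)$ is below a certain positive constant.*

*Proof.* (i) By (3), (A), and (2), for every $b\in\mathbb R^K$,
$$\|g-F_1g\|_\rho^2=\sum_m\int|g-F_mg|^2f_m+\sum_m|F_mg-F_1g|^2\lesssim Z_h(g)=Z_h(g-b)\lesssim\|g-b\|_\rho^2.$$

(ii) By (i), $Z_h$ makes $L_2(\rho;\mathbb R^K)$ modulo constants a Hilbert space. Since $\int v_i=0$ and $\int|v_i|^2/f<\infty$, we have $|\Lambda g|^2\lesssim Z_h(g)$. The Riesz theorem gives a representer $\gamma_i$ with $Z_h(\gamma_i)\lesssim1$.

Put $c_{im}:=\sum_n\alpha_{m,n}F_n\gamma_i$. Adding $b$ to $\gamma_i$ adds $\beta_Mb$ to $c_{iM}$, so we may assume that $c_{iM}=0$. The differences $F_m\gamma_i-F_n\gamma_i$ are bounded by (3). Therefore
$$\beta_MF_M\gamma_i=\sum_n\alpha_{M,n}(F_M\gamma_i-F_n\gamma_i)$$
is bounded, and so are all $c_{ik}$. By (2), the equation of the representer is $R_h\gamma_i-\sum_mc_{im}f_m=v_i$.

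(iii) Let $\Pi$ be the $Z_h$-orthogonal projection onto $U$. Let $\mathbb J$ and $\mathbb J_U$ be the Gram matrices of $(\gamma_i)$ and $(\Pi\gamma_i)$. Solving (4) gives $D^*=\mathbb J^{-1}$ and $D_U=\mathbb J_U^{-1}$, the loss being infinite if $\mathbb J_U$ is singular.

We have already bounded $\mathbb J$ from above. Since the $v_i$ are linearly independent, there are fixed bounded functions $g_i$ with $\Lambda g_i=e_i$. Hence $D^*$ is bounded as well.

Put $Y:=\mathbb J^{-1/2}(\mathbb J-\mathbb J_U)\mathbb J^{-1/2}$. Then $0\le Y\le\mathbb I$, and $\operatorname{tr}Y\asymp E_U(h)$ by (i). Both inequalities now follow from
$$D_U-D^*=\mathbb J^{-1/2}\,Y(\mathbb I-Y)^{-1}\,\mathbb J^{-1/2}.\qquad\square$$

Differentiation of the normal densities gives, for each fixed $j\ge0$,

$$|f_k^{(j)}|\lesssim X^jf,\qquad|w_i^{(j)}|\lesssim X^{q+j}f,\qquad|\gamma_i|\lesssim X^qf/\rho.\tag{5}$$

As $x\to+\infty$, we have $w_d/(X^qf)\to\sigma^{-q-1}e_K$ uniformly in $h$, because $\mu_K$ is the largest mean. The eigenvalues of $\rho R_h^{-1}$ are of order one. Consequently, there is a point $x_*$, independent of $h$, such that the last coordinate of $\gamma_d$ is positive and satisfies

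$$\gamma_d^K(x)\asymp X(x)^qf(x)/\rho(x),\qquad x\ge x_*.\tag{6}$$

### 3.2. Local approximation of the optimal functions

In this subsection, $0<s\le4$ and $h\in\mathcal H(s,A)$. Put $\kappa:=|h''|$ if $s>2$ and $\kappa:=0$ otherwise. Define the positive continuous function
$$\ell:=\min\{X^{-1},\ \rho^{1/s},\ (\rho/\kappa)^{1/2}\}.$$

**Lemma 3.2.** *For every $i$ and every compact interval $I$ of length at most $\delta$, there is a vector polynomial $P$ of degree at most $3$ such that*
$$\int_I|\gamma_i-P|^2\rho\lesssim\int_IX^{2q}\,\frac{f^2}{\rho}\min\{1,\delta/\ell\}^{2s}.$$

*Proof.* Since $h(x\pm t)\ge0$, Taylor's formula gives

$$\Big|h'(x)t+\tfrac16h'''(x)t^3\Big|\le h(x)+\tfrac12h''(x)t^2+At^s,\qquad t>0,\tag{7}$$

where derivatives of order greater than $\nu$ are omitted. For $t=\ell(x)$ and $t=2\ell(x)$, the right-hand side is $\lesssim\rho(x)$. Combining the two inequalities, we get $|h^{(j)}(x)|\lesssim\rho(x)\ell(x)^{-j}$ for $j\le\nu$.

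Together with (5) and $\ell^s\le\rho$, this shows that the functions
$$t\mapsto\frac{\rho(x+\ell(x)t)}{\rho(x)},\qquad t\mapsto\frac{R_h(x+\ell(x)t)}{\rho(x)},\qquad t\mapsto\frac{w_i(x+\ell(x)t)}{X(x)^qf(x)}$$
have uniformly bounded Hölder norms of order $s$ on $[-1,1]$. Thus, for a fixed $c\in(0,1)$, the first function lies in $[1/2,2]$ on $[-c,c]$. On that interval the matrix inverse of the second function also has a bounded Hölder norm. If $P_x$ is the Taylor polynomial of $\gamma_i$ of degree $\nu$ at $x$, it follows that

$$|\gamma_i(y)-P_x(y)|\lesssim\frac{X(x)^qf(x)}{\rho(x)}\Big(\frac{|y-x|}{\ell(x)}\Big)^s,\qquad|y-x|\le c\,\ell(x).\tag{8}$$

Let $x$ maximize $\ell$ on $I$. If $c\,\ell(x)<\delta$, then $\delta/\ell>c$ on $I$, and $P=0$ works by (5). Otherwise take $P=P_x$. In this case $X$, $f$, and $\rho$ are comparable on $I$ to their values at $x$, and $\delta/\ell(x)\le\min\{1,\delta/\ell(y)\}$ for $y\in I$. The claim follows from (8). $\square$

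Put
$$T(I,\delta):=\int_I\frac{f^2}{\rho}\min\{1,\delta/\ell\}^{2s},\qquad\varepsilon:=\frac{|s-3|}3,\qquad\Psi(u):=\min\{u,1/u\}^{\varepsilon}.$$

**Lemma 3.3.** *Let $I$ be a compact interval and $0<\delta\le1$. If $s=3$, then $T(I,\delta)\lesssim(1+|I|)\delta^3$. If $s\ne3$, $|I|\lesssim1$, and $f\asymp\tau$ on $I$, then*
$$T(I,\delta)\lesssim\begin{cases}|I|\,\delta^s\,\Psi(\tau/\delta^s)+\delta^3,&s<3,\\ \delta^3\,\Psi(\tau/\delta^2),&3<s\le4.\end{cases}$$

*Proof. Separation of the exceptional set.* Let $S:=\{\kappa\ge(3+2A)\rho^{1-2/s}\}$. This set is closed, and it is empty for $s\le2$. Since $Xf^{1/s}$ is bounded and $\rho\ge f$,

$$\frac{f^2}\rho\min\{1,\delta/\ell\}^{2s}\lesssim f\min\{1,\delta^s/f\}^2+\mathbf 1_S\,\frac{f^2}\rho\min\{1,\kappa\delta^2/\rho\}^s.\tag{9}$$

*Intervals of convexity.* Let $s>2$ and $x\in S$. Inequality (7) with $t=\rho(x)^{1/s}$ gives $h''(x)\ge-(2+2A)\rho(x)^{1-2/s}$. Hence $h''(x)=\kappa(x)>0$.

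Put $\omega:=\kappa(x)^{1/(s-2)}$, so that $\rho(x)^{1/s}\le\omega\lesssim1$. If $s>3$, then (7) with $t=\omega$ and $t=2\omega$ gives $|h'''(x)|\lesssim\omega^{s-3}$. For every $s\in(2,4]$, the Hölder condition now yields a constant $c>0$ such that
$$\kappa(x)/2\le h''\le2\kappa(x)\quad\text{on }Q:=(x-c\omega,\,x+c\omega).$$

Write $\kappa_Q:=\kappa(x)\asymp|Q|^{s-2}$, and let $y_Q$ minimize $h$ on the closure of $Q$. Then $h'(y_Q)(y-y_Q)\ge0$ on $Q$, whence

$$\rho(y)\ge h(y)\ge\kappa_Q(y-y_Q)^2/4,\qquad y\in Q.\tag{10}$$

*Integration.* Let $|\theta|\le1/2$ and $B:=\kappa_Q\delta^2$. Since $f\le\rho$,
$$\frac{f^2}\rho\min\{1,B/\rho\}^s\le f^\theta\rho^{1-\theta}\min\{1,B/\rho\}^s\le f^\theta B^{1-\theta}\min\{1,B/\rho\}^{s-1+\theta}.$$
By (10) and $s-1+\theta>1/2$, the integral of the last factor over $Q$ is $\lesssim\delta$.

Cover the compact set $S\cap I$ by finitely many such intervals $Q$ centered in $S\cap I$. Pass to a minimal subcover, so that no point is covered more than twice. Then $\sum_Q|Q|\lesssim1+|I|$, and (9) gives

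$$T(I,\delta)\lesssim\int_If\min\{1,\delta^s/f\}^2+\delta^3\sup_I(f/\delta^2)^\theta\sum_Q|Q|^{(s-2)(1-\theta)}.\tag{11}$$

The sum is absent for $s\le2$.

*The case $s=3$.* The first integrand in (11) is at most $\delta^3$. Take $\theta=0$.

*The case $3<s\le4$.* For $\theta=\pm\varepsilon$ we have $(s-2)(1-\theta)\ge1$, so the sum in (11) is bounded. The first integrand is at most $f^\theta\delta^{s(1-\theta)}\le f^\theta\delta^{3-2\theta}$. Choose the better sign of $\theta$.

*The case $s<3$.* If $\tau\le\delta^s$, it suffices to use $T(I,\delta)\le\int_If$. Let $\tau>\delta^s$ and take $\theta=0$. The first term in (11) is $\lesssim|I|\delta^s(\delta^s/\tau)$.

An interval $Q$ longer than $2|I|$ contains $I$. There are at most two such intervals, and they contribute $\lesssim\delta^3$. The other intervals have total length at most $6|I|$, and each has length $\gtrsim\tau^{1/s}$. They contribute at most a constant times
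$$\delta^3|I|\,\tau^{(s-3)/s}=|I|\,\delta^s(\delta^s/\tau)^{(3-s)/s}.$$
It remains to note that $\varepsilon\le\min\{1,(3-s)/s\}$. $\square$

### 3.3. Zeros that a given basis cannot resolve

In the next lemma, the constants in the three assumed relations $\asymp$ are fixed in advance. The integer $n_0$ and the constant in the conclusion depend only on them and on the model.

**Lemma 3.4.** *There is an integer $n_0$ with the following property. Let $G_1,\dots,G_J\subset[x_*,\infty)$ be disjoint intervals, where $G_j$ consists of $n_j$ cells of length $\delta$. Suppose that, for some $\lambda,\tau>0$ and $L\ge1$,*
$$X^2\asymp\lambda\ \text{ and }\ f\asymp\tau n_j\ \text{ on }G_j,\qquad\min_jn_j\ge n_0,\qquad\sum_jn_j\ge n_0L.$$
*Then, for every $U$ with $\dim U\le L$, there are points $y_j\in G_j$ such that*
$$\Delta_U(h)\gtrsim\lambda^q\,\tau\delta\sum_jn_j$$
*for every density $h$ for which $U\subset L_2(f+h;\mathbb R^K)$ and*

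$$h(x)\asymp f(x)(x-y_j)^2/\delta^2,\qquad x\in G_j,\quad j=1,\dots,J.\tag{12}$$

*Proof.* We work in the scalar space $L_2(\bigcup_jG_j,\,f\,dx)$. The last coordinates of the functions in $U+\mathbb R^K$ form a subspace $V$ of dimension at most $L+1$. Let $\Pi$ be the orthogonal projection onto $V$, and put $W:=\tau\delta\sum_jn_j$.

Choose one cell in each $G_j$, uniformly and independently. Let $\phi$ be the indicator of the union of the chosen cells. Then $\|\phi\|^2\asymp W$. By independence,
$$\mathsf E\|\Pi\phi\|^2\le\|\mathsf E\phi\|^2+\sum_j\frac1{n_j}\sum_{C\subset G_j}\|\Pi\mathbf 1_C\|^2,$$
where $C$ runs over the cells. The first term equals $\sum_jn_j^{-2}\int_{G_j}f\asymp\tau\delta J$.

In the second term, $\|\mathbf 1_C\|^2/n_j\asymp\tau\delta$. The normalized indicators of the cells are orthonormal, so the squared norms of their projections sum to at most $\operatorname{tr}\Pi\le L+1$. Therefore
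$$\mathsf E\|\Pi\phi\|^2\lesssim\tau\delta(J+L+1)\lesssim W/n_0.$$
Fix a choice with $\|\Pi\phi\|^2\lesssim W/n_0$, and let $y_j$ be the centers of the chosen cells.

Write $\gamma:=\gamma_d^K$. By (6) and (12),
$$\gamma(x)\asymp\frac{\lambda^{q/2}}{1+(x-y_j)^2/\delta^2},\qquad x\in G_j.$$
Hence $\langle\gamma,\phi\rangle\gtrsim\lambda^{q/2}W$ and $\|\gamma\|^2\lesssim\lambda^qW$. For every $g\in V$,
$$\|\gamma-g\|\,\|\phi\|\ge\langle\gamma-g,\phi-\Pi\phi\rangle=\langle\gamma,\phi\rangle-\langle\gamma,\Pi\phi\rangle\ge(c_1-c_2n_0^{-1/2})\lambda^{q/2}W,$$
where $c_1,c_2>0$ do not depend on $n_0$. For large $n_0$ we obtain $\|\gamma-g\|^2\gtrsim\lambda^qW$. Since $\rho\ge f$, Lemma 3.1(iii) completes the proof. $\square$

### 3.4. The exact order of the loss

For $r>0$, let $\mathcal T_r$ be the family of analytic densities
$$h_y(x):=r^{-3}(x-y)^2\varphi\big((x-y)/r\big),\qquad y\in\mathbb R.$$

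**Theorem 3.5.** *Consider the model of Section 2 under condition* (A). *For all $s,A,r>0$ and all sufficiently large $L$,*
$$\Delta_L(\mathcal H(s,A))\asymp r_s(L),\qquad\Delta_L(\mathcal T_r)\asymp L^{-3}(\ln L)^{q-3/2},$$
*where $r_s(L)$ is given by* (1). *The upper bounds are attained by product spaces spanned by infinitely differentiable functions with compact support.*

*Proof.* Put $\lambda:=\ln L$.

*Choice of the knots.* The family $\mathcal T_r$ and the balls $\mathcal H(s,A)$ with $s>4$ are contained in balls of smoothness $4$. For the upper bounds we may therefore assume that $s\le4$. It is also enough to construct a space of dimension $\lesssim L$.

The points $\mu_1-\sigma\sqrt{2n}$ and $\mu_K+\sigma\sqrt{2n}$, $n\ge1$, divide the line into blocks. Give the central block the index $0$, and number the others $1,2,\dots$ outwards on each side. On a block $I_n$ of index $n$,
$$f\asymp e^{-n},\qquad X^2\asymp n+1,\qquad|I_n|\asymp(n+1)^{-1/2}.$$
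We keep the blocks with $n\le5\lambda$.

If $s=3$, put $\delta_n:=\sqrt\lambda/L$. Otherwise put $s':=s$ for $s<3$ and $s':=2$ for $s>3$, and define
$$\delta_*:=\frac1{L\sqrt\lambda},\qquad n_*:=s'\ln\frac1{\delta_*}\asymp\lambda,\qquad\delta_n:=\delta_*\,e^{\varepsilon|n-n_*|/10}.$$
For $s\ne3$ and large $L$, all retained blocks satisfy

$$\delta_n\le L^{-1+\varepsilon/2},\qquad(\delta_n/\delta_*)^3\,\Psi\big(e^{-n}/\delta_n^{s'}\big)\le e^{-2\varepsilon|n-n_*|/5}.\tag{13}$$

The first inequality follows from $|n-n_*|\le5\lambda$. The second follows from $|\ln(e^{-n}/\delta_n^{s'})|\ge\frac7{10}|n-n_*|$.

Divide each retained block into $\lceil(n+1)^{-1/2}/\delta_n\rceil$ equal cells. Denote all the endpoints by $x_0<\dots<x_{L'}$. For fixed $a\in\mathbb R$ and $c>0$,

$$\sum_{n\ge0}(n+1)^ae^{-c|n-n_*|}\lesssim\lambda^a.\tag{14}$$

Taking $a=-1/2$ gives $L'\lesssim L$ for $s\ne3$. For $s=3$ the same bound holds because the retained blocks have total length of order $\sqrt\lambda$.

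*The upper bounds.* Let $\chi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put
$$\chi_l(x):=\chi\Big(\frac{x-x_{l-1}}{x_l-x_{l-1}}\Big)-\chi\Big(\frac{x-x_l}{x_{l+1}-x_l}\Big),\qquad0<l<L'.$$
These functions are non-negative. Their sum is at most $1$ and equals $1$ on $[x_1,x_{L'-1}]$. Let $U$ be spanned by the functions $\chi_l(x)x^je_k$ with $0\le j\le3$ and $k\le K$.

Let $P_l$ be the polynomial given by Lemma 3.2 for $\gamma_i$ on $[x_{l-1},x_{l+1}]$. By convexity,
$$\Big|\gamma_i-\sum_l\chi_lP_l\Big|^2\le\sum_l\chi_l|\gamma_i-P_l|^2+\Big(1-\sum_l\chi_l\Big)|\gamma_i|^2.$$
By (5), the integral of the last term against $\rho$ is $\lesssim\sum_{n\ge5\lambda-1}n^qe^{-n}\lesssim L^{-4}$. Since $\delta_{n+1}\asymp\delta_n$, an interval $[x_{l-1},x_{l+1}]$ meeting $I_n$ has length $\lesssim\delta_n$. Thus, uniformly in $h\in\mathcal H(s,A)$,
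$$E_U(h)\lesssim L^{-4}+\sum(n+1)^q\,T(I_n,\delta_n),$$
where the sum is over the retained blocks. We bound it by Lemma 3.3.

- For $s=3$, apply that lemma to the union of the blocks. The sum is $\lesssim\lambda^{q+1/2}(\sqrt\lambda/L)^3$.
- For $s>3$, relations (13) and (14) give $\lesssim\lambda^q\delta_*^3$.
- For $s<3$, they give $\lesssim\lambda^{q-1/2}\delta_*^s+\lambda^{q+1}L^{-(3+s)/2}$.

In each case $E_U(h)\lesssim r_s(L)$. Lemma 3.1(iii) yields the upper bounds.

*The lower bounds for $\mathcal T_r$ and for $s>3$.* In all three applications of Lemma 3.4 below, the constants in its assumptions do not depend on $n_0$ once $L$ is large. We may therefore fix $n_0$ first.

Take $J=1$, $n_1=n_0L$, and $\delta=1/(n_0L\sqrt\lambda)$. Let $z$ be the point in the right tail where $f(z)=\delta^2$, and put $G_1:=[z,z+\lambda^{-1/2}]$. On $G_1$ we have $X^2\asymp\lambda$ and $f\asymp\delta^2$. Moreover, $h_y(x)\asymp(x-y)^2$ for $x,y\in G_1$, so $h_{y_1}$ satisfies (12).

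Lemma 3.4 with $\tau=\delta^2/n_1$ gives
$$\Delta_L(\mathcal T_r)\gtrsim\lambda^q\delta^3\asymp L^{-3}\lambda^{q-3/2}.$$
For any $s$ and $A$, the family $\mathcal T_r$ lies in $\mathcal H(s,A)$ if $r$ is large enough. This settles the case $s>3$.

*Densities with many zeros.* Fix a smooth function $\zeta\ge0$ supported in $(-2,2)$ with $\zeta(u)=u^2$ on $[-1,1]$. Fix also a compactly supported density $h^0$ with $\|h^0\|_{(s)}\le A/2$, obtained by dilating a smooth one.

Suppose that the intervals $G_j$ lie outside the support of $h^0$ and are the middle fifths of non-overlapping intervals. Suppose also that their lengths $\omega_j$ satisfy $\sum_j\omega_j^{s+1}\le1$. For arbitrary $y_j\in G_j$, put
$$h^1(x):=c\sum_j\omega_j^s\,\zeta\Big(\frac{x-y_j}{\omega_j}\Big),\qquad h:=h^1+\Big(1-\int h^1\Big)h^0.$$
The summands have disjoint supports and uniformly bounded Hölder norms. Hence $h\in\mathcal H(s,A)$ for a small constant $c=c(s,A)>0$. On $G_j$ we have $h(x)=c\,\omega_j^{s-2}(x-y_j)^2$. Thus (12) holds provided that

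$$f\asymp\omega_j^{s-2}\delta^2\quad\text{on }G_j.\tag{15}$$

*The lower bound for $s<3$.* Take $J=L$, $n_j=n_0$, $\omega_j=\omega:=1/(L\sqrt\lambda)$, and $\delta:=\omega/n_0$. Choose $z$ in the right tail with $f(z)=\omega^{s-2}\delta^2$. Divide $[z,z+5\lambda^{-1/2}]$ into $L$ equal parts, and let the $G_j$ be their middle fifths.

For large $L$ the preceding construction applies, $X^2\asymp\lambda$ on the $G_j$, and (15) holds. Lemma 3.4 with $\tau=f(z)/n_0$ gives
$$\Delta_L(\mathcal H(s,A))\gtrsim\lambda^q\omega^s\lambda^{-1/2}=r_s(L).$$

*The lower bound for $s=3$.* Put $\delta:=\eta\sqrt\lambda/L$, where $\eta>0$ is a small constant. Let $\Omega$ be the interval in the right tail on which $\delta^{8/3}\le f\le\delta^{7/3}$. For large $L$, we have $|\Omega|\asymp\sqrt\lambda$ and $X^2\asymp\lambda$ on $\Omega$, with constants independent of $\eta$.

Let $z_1$ be the left endpoint of $\Omega$. As long as $z_j\in\Omega$, define
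$$n_j:=\lceil f(z_j)/\delta^3\rceil,\qquad\omega_j:=n_j\delta,\qquad z_{j+1}:=z_j+5\omega_j,$$
and let $G_j$ be the middle fifth of $[z_j,z_{j+1}]$.

Since $\omega_j\le2\delta^{1/3}$, we have $f\asymp f(z_j)\asymp n_j\delta^3=\omega_j\delta^2$ on $G_j$. This is (15). Further,
$$n_j\ge\delta^{-1/3},\qquad\sum_j\omega_j\asymp\sqrt\lambda,\qquad\sum_j\omega_j^4\to0,\qquad\sum_jn_j\asymp L/\eta.$$
For a sufficiently small $\eta$, Lemma 3.4 applies with $\tau=\delta^3$. It gives
$$\Delta_L(\mathcal H(3,A))\gtrsim\lambda^{q+1/2}\delta^3\asymp r_3(L).\qquad\square$$

*Remark 3.6.* The knots used for the upper bound are linear functions of $(\mu_1,\mu_K,\sigma)$ whose coefficients depend only on $L$ and $s$. Thus the basis depends smoothly on the parameter and, like the splines in [5], can be evaluated at a pilot estimate. The basis functions and their derivatives in the parameter are bounded, locally uniformly in the parameter. In particular, conditions (a1)–(a3) of [5] hold for every $h$.

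### 3.5. Bases depending on moments of the unknown density

The saturation at $s=3$ is due to the use of one linear space for all densities. It disappears if $L$ moments of $h$ may enter the basis nonlinearly.

**Proposition 3.7.** *Under the assumptions of Theorem 3.5, for every large $L$ there are at most $L$ bounded functions $\phi_l$ and spaces $U(h)$ of dimension at most $d+K^2$, depending on $h$ only through the moments $\int\phi_lh$, such that*
$$\sup_{h\in\mathcal H(s,A)}\Delta_{U(h)}(h)\lesssim L^{-s}(\ln L)^{q+(s+1)/2}.$$

*Proof.* Let $I$ be the union of the blocks with $n\le(s+1)\lambda$. Divide it into $\lfloor L/(\nu+1)\rfloor$ equal cells, of length $\delta\asymp\sqrt\lambda/L$. On each cell, let $\tilde h$ be the $L_2$-projection of $h$ onto the polynomials of degree at most $\nu$, plus $C\delta^s$. The function $\tilde h$ is determined by at most $L$ moments of $h$. For a suitable constant $C$, Taylor's formula gives $0\le\tilde h-h\lesssim\delta^s$ on $I$.

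Let $U(h)$ be spanned by the functions $\mathbf 1_IR_{\tilde h}^{-1}v_i$, $i\le d$, and $\mathbf 1_IR_{\tilde h}^{-1}e_jf_k$, $j,k\le K$. It contains $\mathbf 1_IR_{\tilde h}^{-1}w_i$. On $I$,
$$|\gamma_i-R_{\tilde h}^{-1}w_i|=(\tilde h-h)\,|R_{\tilde h}^{-1}\beta_M\gamma_i|\lesssim\min\{1,\delta^s/f\}\,|\gamma_i|.$$
By (5),
$$E_{U(h)}(h)\lesssim\delta^s\int_IX^{2q}+\int_{\mathbb R\setminus I}X^{2q}f\lesssim\lambda^{q+1/2}\delta^s.$$
Now apply Lemma 3.1(iii). $\square$

## 4. An arbitrary unknown component

Let $\mathcal H_0$ be the class of all probability densities on $\mathbb R$. Put
$$\overline D:=\sup_{h\in\mathcal H_0}\operatorname{tr}D^*(h),\qquad\underline D:=\inf_{h\in\mathcal H_0}\operatorname{tr}D^*(h).$$
Both numbers are finite and positive by Lemma 3.1. We need two classical results.

- *Lyapunov's theorem* [11]. For finitely many integrable functions $\phi_l$ on $\mathbb R$ and any $t\in[0,1]$, there is a measurable set $S$ with $\int_S\phi_l=t\int\phi_l$ for all $l$.
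- *Fan's theorem* [6]. Let $\mathcal G$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal H$ be a convex set. If a real function on $\mathcal G\times\mathcal H$ is convex and lower semicontinuous in the first argument and concave in the second, then $\min_{\mathcal G}\sup_{\mathcal H}=\sup_{\mathcal H}\min_{\mathcal G}$.

**Theorem 4.1.** *In the model of Section 2 under condition* (A), *for every $L\ge d$,*
$$\Delta_L(\mathcal H_0)=\overline D-\underline D>0,\qquad\inf_{\dim U\le L}\ \sup_{h\in\mathcal H_0}\frac{\operatorname{tr}D_U(h)}{\operatorname{tr}D^*(h)}=\frac{\overline D}{\underline D}.$$

*Proof. Densities with small support.* Suppose that densities $h_n$ vanish outside sets $S_n$ with $\int_{S_n}f\to0$. We claim that $\operatorname{tr}D^*(h_n)\to\underline D$.

Take any density $h$ and functions $g_i$ with $\Lambda g_i=e_i$ and $\sum_iZ_h(g_i)=\operatorname{tr}D^*(h)$. Put $b_i:=\int g_ih$. Let $g_{i,n}$ equal $b_i$ on $S_n$ and $g_i$ elsewhere. Then $g_{i,n}\to g_i$ in $L_2(f)$, and so $\Lambda g_{i,n}\to e_i$.

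In expression (3) for $Z_{h_n}(g_{i,n})$, the integral with $m=M$ vanishes. Every other term tends to the corresponding term of $Z_h(g_i)$. A linear transformation tending to the identity restores the constraints $\Lambda g_{i,n}=e_i$. Consequently,
$$\limsup_n\operatorname{tr}D^*(h_n)\le\operatorname{tr}D^*(h)-\sum_i\int(g_i-b_i)^T\beta_M(g_i-b_i)\,h.$$
Since $h$ is arbitrary, the claim follows. If $h>0$ everywhere, the subtracted sum is positive, because the $g_i$ are not constant. Hence $\underline D<\overline D$.

*The lower bounds.* Let $u_1,u_2,\dots$ be a basis of $U$, and let $h\in\mathcal H_0$. Apply Lyapunov's theorem with $t=1/n$ to $f$, $h$, and the entries of all $u_ih$ and $u_iu_j^Th$. For the resulting set $S_n$, the function $h_n:=nh\mathbf 1_{S_n}$ is a density, and $Z_{h_n}=Z_h$ on $U$. Thus
$$\operatorname{tr}D_U(h_n)=\operatorname{tr}D_U(h)\ge\operatorname{tr}D^*(h),\qquad\operatorname{tr}D^*(h_n)\to\underline D.$$
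Taking the supremum over $h$ proves both lower bounds.

*The upper bounds.* Let $\mathcal G$ consist of the tuples $(g_1,\dots,g_d)$ with $\Lambda g_i=e_i$, $F_1g_i=0$, and $\int|g_i|^2f\le C$. This set is convex and weakly compact in $L_2(f)$. By Lemma 3.1, for a large $C$ it contains an optimal tuple for every $h$.

Let $\mathcal H$ consist of the densities with $h/f$ bounded. On $\mathcal G\times\mathcal H$, the function $\sum_iZ_h(g_i)$ is convex and norm-continuous in the tuple, hence weakly lower semicontinuous. By (2), it is concave in $h$. Fan's theorem gives a tuple such that

$$\sum_iZ_h(g_i^0)\le\overline D\qquad\text{for all }h\in\mathcal H.\tag{16}$$

By Lemma 3.1(i), the integrals $\int|g_i^0|^2h$ are bounded over $\mathcal H$. Hence the $g_i^0$ are essentially bounded. Since $\mathcal H$ is dense in $\mathcal H_0$ in the $L_1$ norm, (16) extends to $\mathcal H_0$. The span $U$ of $g_1^0,\dots,g_d^0$ therefore satisfies $\operatorname{tr}D_U(h)\le\overline D$ for every density $h$. Both upper bounds follow. $\square$

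**Example 4.2.** Let $K=1$ and $\mu_1=0$, with $\sigma=1$ known. By (3) and the Cauchy–Schwarz inequality, $Z_h(g)\ge\beta_1(\Lambda g)^2$. Taking $g(x)=x$ and $h$ concentrated near zero shows that $\underline D=\beta_1$.

Let $\psi(x):=\max\{-b,\min\{x,b\}\}$ be Huber's function [10], where $b>0$ solves
$$2\varphi(b)/b-2\Phi(-b)=\beta_2/\beta_1.$$
Then $\Lambda\psi=2\Phi(b)-1$, and for every $h$,
$$Z_h(\psi)\le\beta_1\int\psi^2\varphi+\beta_2b^2=\beta_1(2\Phi(b)-1).$$
For the density $h(x)=(\beta_1/\beta_2)(|x|/b-1)_+\,\varphi(x)$, we have $F_1\psi=F_2\psi=0$ and $R_h\psi=\beta_1v_1$. So $\gamma_1=\psi/\beta_1$ at this density, and
$$\overline D=\frac{\beta_1}{2\Phi(b)-1}.$$

If the first concentration $p$ is uniform on $[0,1]$, the limiting weight is $6p-2$. This gives $\beta_1=3$, $\beta_2=1$, and $b\approx0.766$. Thus, for every finite basis, the worst-case ratio of the dispersion to the lower bound is at least $\overline D/\underline D\approx1.8$. The single function $\psi$ attains this value.

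## 5. Concluding remarks

For a mixture of normal components with a common variance and one unknown component, we have quantified how closely a finite basis can approach the GEE lower bound. Without restrictions on the unknown density, the approach cannot be uniform. Over a Hölder ball it is uniform for a suitable basis, at the exact rate (1). In the model of [5, Example 2.4], this rate is $L^{-3}\sqrt{\ln L}$ for every $s>3$.

The lower bounds also apply when there are several unknown components, since giving them all the same density reduces the model to the one studied here. The upper bounds are proved for one unknown component only. All results concern asymptotic dispersion matrices. The finite-sample cost of estimating the coefficients, or the moments in Proposition 3.7, is not considered.

## Bibliography

1. M. Carrasco and J.-P. Florens, *On the asymptotic efficiency of GMM*, Econometric Theory **30** (2014), 372–406.
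2. G. Chamberlain, *Asymptotic efficiency in estimation with conditional moment restrictions*, J. Econometrics **34** (1987), 305–334.
3. S. G. Donald, G. W. Imbens, and W. K. Newey, *Empirical likelihood estimation and consistent tests with conditional moment restrictions*, J. Econometrics **117** (2003), 55–93.
4. O. V. Doronin, *Lower bound for a dispersion matrix for the semiparametric estimation in a model of mixtures*, Theor. Probability and Math. Statist. **90** (2015).
5. O. V. Doronin, *Adaptive estimation for a semiparametric model of mixture*, Theor. Probability and Math. Statist. **91** (2015), 29–41.
6. K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.
7. C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Nat. Acad. Sci. U.S.A. **75** (1978), 4673–4674.
8. M. Ghisi and M. Gobbino, *Higher order Glaeser inequalities and optimal regularity of roots of real functions*, arXiv:1107.2694.
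9. G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963), 203–210.
10. P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist. **35** (1964), 73–101.
11. A. A. Lyapunov, *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat. **4** (1940), 465–478.
12. Y. Ma and Y. Wang, *Efficient distribution estimation for data with unobserved sub-population identifiers*, Electron. J. Statist. **6** (2012), 710–737.
13. R. E. Maiboroda, O. V. Sugakova, and A. V. Doronin, *Generalized estimating equations for mixtures with varying concentrations*, Canadian J. Statist. **41** (2013), 217–236.
14. A. Pinkus, *n-Widths in Approximation Theory*, Springer-Verlag, Berlin, 1985.
15. K. Ray and J. Schmidt-Hieber, *A regularity class for the roots of non-negative functions*, arXiv:1510.09054.
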